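# A short derivation of the diagrammatic rules for the circular ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagrammatic rules of Brouwer and Beenakker for averaging polynomials over the circular ensembles are derived from a single integration by parts. One argument covers the unitary, orthogonal, and symplectic ensembles, in every dimension $N$, provided the sum of diagrams is read as a limit where individual weights have poles. The closed formula for the large-$N$ limit of the cumulant weights, at fixed cycle lengths, is then obtained without representation theory, enumeration of maps, or Lagrange inversion.

## I. Introduction

In the scattering theory of mesoscopic conductors, transport properties are averaged over a circular ensemble of unitary matrices. Brouwer and Beenakker [1] organized such averages by means of diagrams. Their central result (Secs. II–V of Ref. [1]) has three parts. The average of a polynomial is an exact sum over diagrams, with weights $V$ that obey a recursion relation. The cumulants $W$ of the weights are given for large $N$ by a product formula. A translation rule carries both statements over to matrices of quaternions. Ref. [1] relies on earlier work [2] for the exact sum, and gives the product formula and the translation rule without proof.

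Several proofs of the exact sum are now available. Collins and Śniady [3,4] used Schur–Weyl duality, and included the small values of $N$ at which the weights have poles. Matsumoto [5] treated the orthogonal and symplectic ensembles by representation theory, and Novaes [6] gave a derivation for the classical groups from Schur functions. Collins and Matsumoto [7] obtained the recursion from unitarity, taking the general form of the average as known. Dahlqvist [8] avoided invariant theory, by taking the long-time limit of Brownian motion on the group.

The product formula goes back to the external-field problem of lattice gauge theory [9]. It can be deduced [3] from the enumeration of planar constellations [10]. The proof closest to ours is that of Goulden, Guay-Paquet, and Novak [11], who identified the coefficients as monotone Hurwitz numbers. They start from the same recursion, sum the proposed formula by Lagrange inversion, and verify the recursion in transformed variables.

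In this paper we prove the whole result by two short arguments. For the exact sum, we show that the average and the sum of diagrams obey the same loop equation, and that this equation has only one solution. For the product formula, we show that a normalized weight is unchanged if a unit of length is moved from one cycle to another. This leaves a function of two integers, which is fixed by the simplest case of the recursion. The generating function of the weights is never computed.

The results are not new, and most of the ingredients are familiar. Loop equations for unitary integrals are standard [9,12], as are the signs that relate quaternions to complex numbers [8]. The operator that we invert is a Jucys–Murphy element [13], whose relevance to these integrals was noted in Ref. [14]. The rescaling that relates orthogonal to unitary weights appears in Ref. [15]. The invariance under transfer of length is an instance of the universality of planar two-point functions [16], which is known for monotone Hurwitz numbers [17]. For planar maps, Bettinelli [18] has studied such transfers bijectively. Our contribution is the short route through these ideas.

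The theorem is stated in Sec. II. The exact sum is derived in Sec. III and the large-$N$ limit in Sec. IV. We do not repeat the transport calculations to which the theorem is applied in Ref. [1].

## II. Diagrammatic rules

We treat complex numbers and quaternions together. An $N\times N$ matrix of either kind is represented by a $d\times d$ complex matrix, with ordinary trace $\mathrm{Tr}$. We set

- $d=N$, $\epsilon=1$, $K=1$ for complex numbers;
- $d=2N$, $\epsilon=-1$, $K=1_N\otimes i\sigma_2$ for quaternions.

In both cases $K^{\rm T}=\epsilon K$. We define

$$
\tilde X=KX^{\rm T}K^{-1},\qquad X^*=\tilde X^\dagger,\qquad \tau(X)=\epsilon\,\mathrm{Tr}\,X,\qquad \nu=\tau(1)=\epsilon d. \tag{2.1}
$$

For complex numbers, $\tilde X$ is the transpose and $\tau=\mathrm{tr}$. For quaternions, $\tilde X$ is the dual $X^{\rm R}$ and $\tau=-2\,\mathrm{tr}$, where $\mathrm{tr}=\frac12\mathrm{Tr}$ is the quaternion trace.

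The ensembles are labeled by $\alpha=1$ or $2$. Let $v$ have the Haar distribution on $\mathcal U(d)$. For $\alpha=1$ we take $U=v$, the circular unitary ensemble (CUE). For $\alpha=2$ we take $U=v\tilde v$, so that $U^*=U^\dagger$. This is the circular orthogonal ensemble (COE) if $\epsilon=1$ and the circular symplectic ensemble (CSE) if $\epsilon=-1$.

A *diagram* $f$ consists of directed lines joined into closed circuits. Its value is the product, over the circuits, of $\tau$ of the ordered product of the matrices on the lines. A line carrying $X$ contributes $\tilde X$ if traversed backwards. The value does not depend on the orientation of the circuits, because $\tau(\tilde X)=\tau(X)$.

A dotted line carries $U$ or $U^*$ and runs from a black dot to a white dot. We speak accordingly of $U$-dots and $U^*$-dots. The dots are connected by thick lines, which carry fixed matrices (possibly the unit matrix). Every polynomial in the elements of $U$ and $U^\dagger$ is a linear combination of diagrams, since $U_{ab}=\mathrm{Tr}\,E_{ba}U$ with $E_{ba}$ a matrix unit.

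The rules are as follows.

1. Choose a *pairing* $P$, which is a bijection from the $U$-dots to the $U^*$-dots, drawn as thin lines. For $\alpha=1$, paired dots must have the same color.
2. The thick and thin lines form closed circuits, the $T$-cycles. The product of their values is $T_P(f)$. (A thin line carries the unit matrix.)
3. The dotted and thin lines form closed circuits, the $U$-cycles. The length of a $U$-cycle is the number of lines in it that carry $U$. A pairing with lengths $c_1,\dots,c_k$ has weight $V_P=V_{c_1,\dots,c_k}$. We write $n=c_1+\dots+c_k$.

The weights are functions of a variable $z$, determined by $V_\emptyset=1$ and

$$
[z+(\alpha-1)c]\,V_{c,C}+\sum_{p+q=c}V_{p,q,C}+\alpha\sum_{s\in C}s\,V_{c+s,\,C\setminus s}=\delta_{c1}V_C . \tag{2.2}
$$

Here $C$ is a list of lengths, whose entries count as distinct even if their values coincide, and all lengths are positive. The cumulants $W$ are defined by $V_C=\sum\prod_B W_B$, summed over all partitions of $C$ into groups $B$.

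**Theorem.**

*(a) Eq. (2.2) has a unique solution in rational functions of $z$. The solution is symmetric in the indices and has no poles for $|z|>\alpha n-1$.*

*(b) For each ensemble, each $N\ge1$, and each diagram $f$,*

$$
\langle f\rangle=\lim_{z\to\nu}\sum_P V_P(z)\,T_P(f). \tag{2.3}
$$

*If $d\ge\alpha n$, one may set $z=\nu$ term by term.*

*(c) Let $a_c=c\binom{2c}{c}$. For fixed $c_1,\dots,c_k$ and $|z|\to\infty$,*

$$
W_{c_1,\dots,c_k}=\alpha^{k-1}(-1)^{n+k}z^{2-2n-k}\Big[\frac{(2n+k-3)!}{(2n)!}\prod_{j=1}^k a_{c_j}+\mathcal O(z^{-2/\alpha})\Big]. \tag{2.4}
$$

*For $\alpha=2$ and $k=1$, the correction inside the brackets is $-4^{n-1}/z+\mathcal O(z^{-2})$.*

Since $a_c=2(2c-1)!/(c-1)!^2$, Eq. (2.4) at $z=N$ is the formula of Ref. [1], with prefactor $2^k$ in the CUE and $2^{2k-1}$ in the COE. A partition of the $U$-cycles into $g$ groups has a weight of order $z^{2g-k-2n}$. Hence $V_{c_1,\dots,c_k}=\prod_jV_{c_j}+\mathcal O(z^{k-2n-2})$. If there are $l$ $T$-cycles, each of order $N$, the contribution to the average is of order $N^{2g+l-k-2n}$, which is the power counting of Ref. [1].

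The translation rule is contained in part (b), because neither the circuits nor the functions $V_P(z)$ depend on $\epsilon$. One writes each quaternion trace as $-\frac12\tau$, averages as for complex matrices, and substitutes $X^{\rm T}\to X^{\rm R}$, $\mathrm{tr}\to-2\,\mathrm{tr}$, and $N\to-2N$. For example, the single formula

$$
\langle\tau(AUBU^\dagger)\rangle=(\nu+1)^{-1}\big[\tau(A)\tau(B)+\tau(\tilde AB)\big] \tag{2.5}
$$

holds in both the COE and the CSE.

The limit in Eq. (2.3) matters only for small $N$. In the CUE with $N=1$, the weights $V_{1,1}$ and $V_2$ diverge, while $\langle|U|^4\rangle=\lim_{z\to1}(2V_{1,1}+2V_2)=\lim_{z\to1}2/[z(z+1)]=1$. Equivalently, one may replace each weight by the constant term of its Laurent series at $z=\nu$.

## III. Integration of polynomials

### A. Reconnection of lines

Let $E=E_{ab}$ and $E'=E_{ba}$. Summation over $a$ and $b$ gives

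$$
\epsilon\sum EXE'=\tau(X)\,1,\qquad \epsilon\sum E\,\tau(E'X)=X,\qquad \epsilon\sum EX\tilde E'=\tilde X. \tag{3.1}
$$

The first two identities are immediate. The third follows from $\sum E_{ab}XKE_{ab}K^{-1}=(XK)^{\rm T}K^{-1}=\epsilon\tilde X$.

Two lines carrying $E$ and $E'$ lie on one circuit in the same direction, on different circuits, or on one circuit in opposite directions. In each of these cases, the corresponding identity in Eq. (3.1) expresses the same *reconnection rule*: the operation $\epsilon\sum_{ab}$ erases both lines, and joins what was attached to the tail of each to what was attached to the head of the other.

### B. Loop equation

The distribution of $U$ is invariant under $U\to uU$ for $\alpha=1$ and under $U\to uU\tilde u$ for $\alpha=2$, with $u$ any fixed unitary matrix. The choice $u=e^{i\phi}$ shows that $\langle f\rangle=0$ unless $U$ and $U^*$ occur equally often. If they do not, there are no pairings, and Eq. (2.3) holds. We therefore suppose that each occurs $n\ge1$ times.

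Differentiation at $u=1$, in an anti-Hermitian direction $X$, gives $\langle\delta_Xf\rangle=0$. The derivation $\delta_X$ acts as

$$
\delta_XU=XU+(\alpha-1)U\tilde X,\qquad \delta_XU^\dagger=-U^\dagger X-(\alpha-1)\tilde XU^\dagger. \tag{3.2}
$$

These expressions are complex linear in $X$, so $\langle\delta_Xf\rangle=0$ for every complex matrix $X$.

Call a dot *active* if it is black or if $\alpha=2$. Then $\delta_Xf$ has one term for each active dot. At a $U$-dot, a line $X$ is inserted between the dot and its thick line, pointing towards the dot. At a $U^*$-dot, a line $-X$ is inserted, pointing away from the dot.

Number the active $U$-dots $1,\dots,m$, where $m=\alpha n$ and dot 1 is black. A prime on a dot denotes the other end of its dotted line. Insert $E$ at dot 1, pointing towards it. Then apply $\delta_{E'}$, followed by $\epsilon\sum_{ab}$. By the reconnection rule there are three kinds of terms.

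- Dot 1 gives $\nu f$, since $\epsilon\sum EE'=\nu\,1$.
- An active $U$-dot $j\ne1$ gives the diagram $s_jf$, in which the ends of the thick lines attached to dots 1 and $j$ are exchanged.
- An active $U^*$-dot $i$ joins two dotted lines into $U^\dagger U=1$, and gives $-f/i$. The diagram $f/i$ is obtained from $f$ by deleting these two dotted lines and joining $1$ to $i$ and $1'$ to $i'$ by unit matrices.

We arrive at the loop equation

$$
\nu\langle f\rangle+\sum_{j=2}^m\langle s_jf\rangle=\sum_i\langle f/i\rangle . \tag{3.3}
$$

### C. Solution of the loop equation

For the moment we define weights $V_P(z)$ for pairings, without assuming that they depend only on the cycle lengths. Let $s_j$ also denote the transposition of dots 1 and $j$. Give the empty pairing weight 1, and impose

$$
zV_P+\sum_{j=2}^mV_{Ps_j}=\begin{cases}V_{P'}&\text{if dot 1 lies on a $U$-cycle of length 1,}\\ 0&\text{otherwise.}\end{cases} \tag{3.4}
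$$

Here $P'$ is $P$ with that cycle removed, the remaining dots keeping their order. The matrix of this linear system is $z$ plus a sum of $m-1$ permutation matrices. By induction on $n$ there is a unique rational solution, and it has no poles for $|z|>m-1$.

Put $A_z(f)=\sum_PV_P(z)T_P(f)$. We have $T_P(s_jf)=T_{Ps_j}(f)$. We also have $T_P(f)=T_{P'}(f/i)$ if $P(1)=i$ and $P(1')=i'$. Multiplying Eq. (3.4) by $T_P(f)$ and summing over $P$, we find

$$
zA_z(f)+\sum_{j=2}^mA_z(s_jf)=\sum_iA_z(f/i). \tag{3.5}
$$

This is Eq. (3.3) with $z$ in place of $\nu$. It remains to show that the equation determines its solution.

Denote by $f[X_1\otimes\dots\otimes X_m]$ the diagram with $X_j$ inserted at dot $j$, pointing towards it, for each $j$. By multilinearity, $f[X]$ is defined for every operator $X$ on $(\mathbb C^d)^{\otimes m}$. The operator $\Pi_j$ that exchanges tensor factors 1 and $j$ is $\sum E\otimes E'$ in those factors. The reconnection rule therefore allows us to replace $s_j(f[X])$ by $\epsilon f[X\Pi_j]$, both in the average and in each $T_P$. With $J=\sum_{j=2}^m\Pi_j$, Eqs. (3.3) and (3.5) become

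$$
\big\langle f[X(\nu+\epsilon J)]\big\rangle=\sum_i\big\langle f[X]/i\big\rangle,\qquad
A_z\big(f[X(z+\epsilon J)]\big)=\sum_iA_z\big(f[X]/i\big). \tag{3.6}
$$

The operator $\nu+\epsilon J=\epsilon(d+J)$ is invertible. For $d\ge m$ this is because $\|J\|\le m-1$; the Appendix covers every $d$. For $z$ near $\nu$ we may thus choose $X$ to be the inverse, so that

$$
\langle f\rangle=\sum_i\big\langle f[(\nu+\epsilon J)^{-1}]/i\big\rangle,\qquad
A_z(f)=\sum_iA_z\big(f[(z+\epsilon J)^{-1}]/i\big). \tag{3.7}
$$

Expand $(z+\epsilon J)^{-1}$ in a fixed basis of tensor products. The coefficients are continuous at $z=\nu$, and they multiply fixed diagrams with $n-1$ lines of each kind. For $n=0$ we have $A_z(f)=f=\langle f\rangle$. By induction on $n$, $A_z(f)\to\langle f\rangle$ as $z\to\nu$. This is Eq. (2.3), with the weights defined by Eq. (3.4).

### D. Dependence on the cycle structure

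Take $\epsilon=1$ and $N\ge2n$. Given $P$, label its thin lines with the distinct indices $1,\dots,2n$, consecutively around each $U$-cycle. Let $f$ be the monomial in the matrix elements which has these indices at the dots. A cycle of length $c$ contributes a factor

$$
U_{12}U^*_{32}\,U_{34}U^*_{54}\cdots U_{2c-1,2c}U^*_{1,2c}, \tag{3.8}
$$

up to a shift of the indices. (For $\alpha=2$ we use $U_{ab}=U_{ba}$.) The monomial thus depends only on the cycle lengths. Since $T_P(f)=1$ and all other pairings give zero, $V_P(N)=\langle f\rangle$. Two pairings with the same lengths therefore have equal weights for all large integers $N$, and hence equal weights as rational functions of $z$.

Now let dot 1 lie on a cycle of length $c$, and let $C$ list the other lengths. The pairing $Ps_j$ is obtained by exchanging the ends of the thin lines at dots 1 and $j$.

- If $j$ is one of the $\alpha s$ active $U$-dots on another cycle of length $s$, the two cycles merge into one of length $c+s$.
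- Orient the cycle of dot 1 so that it enters a dotted line at dot 1. If $j$ is one of the $c-1$ other $U$-dots where it enters a dotted line, the cycle splits into lengths $p$ and $c-p$. Each $p=1,\dots,c-1$ occurs once.
- If $j$ is one of the $c$ $U$-dots where this cycle leaves a dotted line, a segment is reversed and the length is unchanged.

For $\alpha=1$ the entrance dots are black and the exit dots are white, so the third case occurs only for $\alpha=2$. Eq. (3.4) thus becomes Eq. (2.2).

The solution of Eq. (2.2) is unique, because at fixed $n$ it is a finite linear system whose matrix is $z$ plus a constant matrix. This proves parts (a) and (b).

## IV. Large-$N$ limit

### A. Order of the cumulants

Let $Z=\sum_k\frac1{k!}\sum_{c_1,\dots,c_k}V_{c_1,\dots,c_k}t_{c_1}\cdots t_{c_k}$, and write $\partial_c=\partial/\partial t_c$. The series $\ln Z$ generates the $W$'s in the same way. Eq. (2.2) reads

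$$
\Big([z+(\alpha-1)c]\,\partial_c+\sum_{p+q=c}\partial_p\partial_q+\alpha\sum_sst_s\partial_{c+s}\Big)Z=\delta_{c1}Z. \tag{4.1}
$$

Divide by $Z$, and use $Z^{-1}\partial_p\partial_qZ=\partial_p\partial_q\ln Z+(\partial_p\ln Z)(\partial_q\ln Z)$. In terms of the rescaled cumulants $w$, defined by $W_{c_1,\dots,c_k}=\alpha^{k-1}(-1)^{n+k}z^{2-2n-k}w_{c_1,\dots,c_k}$, the Taylor coefficients give

$$
\Big[1+\frac{(\alpha-1)c}{z}\Big]w_{c,C}=\delta_{c1}\delta_{C\emptyset}+\sum_{s\in C}s\,w_{c+s,\,C\setminus s}+\sum_{p+q=c}\Big(\sum_{B\subseteq C}w_{p,B}\,w_{q,C\setminus B}+\frac{\alpha}{z^2}\,w_{p,q,C}\Big). \tag{4.2}
$$

The quadratic terms involve only smaller total lengths. At fixed $n$ we therefore have a finite linear system. At $z=\infty$ its matrix is triangular in $k$, with unit diagonal. By induction on $n$, each $w$ is a power series in $1/z$, and for $\alpha=1$ a power series in $1/z^2$. This gives the order and the error term in Eq. (2.4).

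### B. Transfer of length between cycles

We now set $z=\infty$ in Eq. (4.2), whereupon $\alpha$ drops out. Let $F$ be the generating series of the limiting $w$'s, and write $F_c=\partial_cF$ and $F_{pq}=\partial_p\partial_qF$. Then

$$
F_c=\delta_{c1}+\sum_sst_sF_{c+s}+\sum_{p+q=c}F_pF_q. \tag{4.3}
$$

We work with formal power series in the $t$'s. Their coefficients are formal Laurent series in a variable $x$, each with finitely many negative powers. A series has *degree at most $j$* if no power higher than $x^j$ occurs in it. Define

$$
y=1-2\sum_{c\ge1}F_cx^c-\sum_{s\ge1}st_sx^{-s}. \tag{4.4}
$$

By Eq. (4.3), the coefficient of $x^c$ in $y^2$ is $-4\delta_{c1}$ for each $c\ge1$. In other words,

$$
y^2+4x\ \text{ has degree at most }0. \tag{4.5}
$$

The formal logarithm of $y$ exists, because $y\to1$ if we first set $t=0$ and then $x=0$. Split $\ln y$ into its positive and nonpositive powers of $x$. The second part vanishes at $t=0$, so both parts can be exponentiated. We obtain $y=y_+y_-$, where $y_+=1+\mathcal O(x)$, and where $y_-$ and $1/y_-$ have degree at most 0. By Eq. (4.5), $y_+^2=y^2/y_-^2$ has degree at most 1. Hence

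$$
y_+=(1-4rx)^{1/2}, \tag{4.6}
$$

with $r$ a series in the $t$'s that we shall not need to know.

Again by Eq. (4.5), the series $h=y_+\partial_qy=\partial_q(y^2)/(2y_-)$ has degree at most 0. On the other hand, $\partial_qy=-2\sum_pF_{pq}x^p-qx^{-q}$. Apply to $\partial_qy=h/y_+$ the operator $D=x\,\partial/\partial x+q$, which annihilates $x^{-q}$. The result is

$$
-2(1-4rx)^{3/2}\sum_{p\ge1}(p+q)F_{pq}x^p=(1-4rx)Dh+2rxh. \tag{4.7}
$$

The left-hand side contains only positive powers of $x$, and the right-hand side has degree at most 1. Both are therefore equal to $-4b_qx$, with $b_q$ independent of $x$. Since $2x(1-4x)^{-3/2}=\sum_pa_px^p$, we find $(p+q)F_{pq}=b_qa_pr^{p-1}$. The symmetry $F_{1q}=F_{q1}$ gives $2b_q=b_1a_qr^{q-1}$, so that

$$
\frac{F_{pq}}{a_pa_q}=\frac{b_1\,r^{p+q-2}}{2(p+q)}. \tag{4.8}
$$

The right-hand side depends on $p$ and $q$ only through $p+q$. Taking Taylor coefficients in the $t$'s, we see that $w_{c_1,\dots,c_k}/\prod_ja_{c_j}$ is unchanged if length is transferred between the first two cycles. By symmetry the same holds for any two cycles. Such transfers connect all lists with given $n$ and $k$, hence

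$$
w_{c_1,\dots,c_k}=\gamma(n,k)\prod_{j=1}^ka_{c_j}. \tag{4.9}
$$

### C. Evaluation of the coefficient

At $t=0$ we have $y=(1-4x)^{1/2}$, by Eq. (4.5). Therefore $w_n=\binom{2n}{n}/(4n-2)$ and $\gamma(n,1)=(2n-2)!/(2n)!$.

For $c=1$ and a nonempty list $C$, Eq. (4.2) at $z=\infty$ is simply $w_{1,C}=\sum_{s\in C}s\,w_{s+1,\,C\setminus s}$. Let $C$ have $k$ entries with sum $n-1$. Substitute Eq. (4.9), and use $a_1=2$ and $s\,a_{s+1}=2(2s+1)a_s$. This gives

$$
\gamma(n,k+1)=\sum_{s\in C}(2s+1)\,\gamma(n,k)=(2n+k-2)\,\gamma(n,k). \tag{4.10}
$$

Thus $\gamma(n,k)=(2n+k-3)!/(2n)!$, which proves Eq. (2.4).

Finally, take $\alpha=2$ and $k=1$ at finite $z$. By Eq. (4.2), the series $M=\sum_cw_cx^c$ obeys $M+z^{-1}x\,dM/dx=x+M^2+\mathcal O(z^{-2})$. To first order in $1/z$,

$$
M=\tfrac12\big(1-\sqrt{1-4x}\big)-\frac1z\,\frac{x}{1-4x}+\mathcal O(z^{-2}). \tag{4.11}
$$

The coefficient of $x^n$ in the second term is $-4^{n-1}/z$. This completes the proof of the theorem.

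As a check, Eq. (2.4) gives $W_{2,2}\simeq18N^{-8}$ and $W_{3,1}\simeq15N^{-8}$ in the CUE, and $W_{1,1,1}\simeq32N^{-7}$ in the COE. These agree with the exact weights tabulated in Ref. [1].

## V. Summary

The exact diagrammatic rules follow from the loop equation (3.3) and the invertibility of $d+J$. The ensemble enters only through the choice of active dots and the sign $\epsilon$, so the orthogonal ensemble, the symplectic ensemble, and the translation rule need no separate proof. The large-$N$ formula follows from the degree bound (4.5). It implies that the normalized cumulants depend only on the number of cycles and their total length, and the remaining function obeys the two-term recursion (4.10).

## Appendix: Invertibility of $d+J$ in small dimensions

Let $G$ be a $d\times d$ matrix of independent standard complex Gaussians. The operator $\Omega_m=\langle(GG^\dagger)^{\otimes m}\rangle$ is positive definite, because $G$ is almost surely invertible. By Wick's formula, $\Omega_m=\sum_\sigma d^{\#\sigma}\Pi_\sigma$. Here $\sigma$ runs over the permutations of $1,\dots,m$, $\#\sigma$ is the number of cycles of $\sigma$, and $\Pi_\sigma$ permutes the tensor factors.

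Each $\sigma$ can be written uniquely as $\rho$ or as $(1\,j)\rho$, where $\rho$ permutes $2,\dots,m$. The number of cycles is $\#\rho+1$ in the first case and $\#\rho$ in the second. This gives the factorization of Jucys [13],

$$
\Omega_m=(d+J)(1\otimes\Omega_{m-1}). \tag{A1}
$$

Hence $d+J$ is invertible for all $d,m\ge1$.
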